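# On Moreau Envelopes and Meta-Reinforcement Learning with Arbitrarily Many Adaptation Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based Meta-Reinforcement Learning (MRL) seeks a policy that performs well after $K$ steps of adaptation. Known guarantees for this problem use second-order information, and they deteriorate exponentially in $K$ unless the inner stepsize shrinks like $1/K$. Moreau envelope methods are first-order, but they optimize a different objective. We prove that for natural policy gradient adaptation the two approaches agree, uniformly in $K$. Let $H$ be the horizon and $\eta=O(1/H)$ the inner stepsize. The $K$-step objective then has gradient and Hessian bounded independently of $K$. Its gradient is within $O(\eta)$ of a Hessian-free expression determined by the Kullback–Leibler Moreau envelope. This yields a first-order algorithm whose number of meta-iterations does not depend on $K$, for both finite and discounted infinite horizons. The stepsize condition is sharp up to a factor $\log H$: the worst-case meta-gradient over all $K$ grows as $\exp(\Theta(\eta H))$. For history-dependent policies, we also show that imitating the adapted policies approximately minimizes the adaptation regret over all initializations, with no assumption of task similarity.

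## I. Introduction

In Meta-Reinforcement Learning (MRL), an agent trains on a distribution of tasks so that it can learn a new one quickly. Model-Agnostic Meta-Learning (MAML) [2] makes this precise by maximizing the return reached after $K$ policy updates from a shared initial policy. One update rarely solves a control task, so large $K$ is the case of interest.

It is also the case in which the theory is weakest. The meta-gradient is a product of $K$ Jacobians, each containing a Hessian. Bounding them one at a time gives constants exponential in $K$ [3], unless the inner stepsize is $O(1/K)$ [4]. With that stepsize, all $K$ updates together move no farther than a bounded number of ordinary ones. Dropping the Jacobians, as first-order MAML does, leaves a bias that does not vanish [5].

Toghani, Perez-Salazar, and Uribe [1] proposed to avoid these difficulties by maximizing an average of Moreau envelopes of the task returns. Their method, MEMRL, needs no Hessians and converges to a stationary point of that average. However, their regularization parameter $\lambda$ must exceed the smoothness constant of the return, so the adaptation again amounts to one short gradient step. Their analysis also does not relate the envelope to the multi-step objective that it replaces.

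This work asks whether a Moreau envelope can deliver *long* adaptation at first-order cost. We show that it can, when the envelope and the policy updates both use the Kullback–Leibler (KL) geometry. Every natural policy gradient iterate is an exact proximal point for a slightly perturbed reward. Our main technical step is to bound the perturbation, *and its first two derivatives with respect to the meta-policy*, through the total improvement in return. That improvement is bounded however long the adaptation runs.

Our contributions are as follows:

- We prove that the $K$-step MAML objective is smooth with a constant independent of $K$, at a fixed inner stepsize. The envelope with $\lambda=1/(\eta K)$ approximates the average return during adaptation, and its proximal point approximates the final return. Both approximations hold in value and in gradient, uniformly in $K$ (Theorem 1).
- We obtain a Hessian-free method for the $K$-step objective. Its rate in the number of meta-iterations and its $O(\eta)$ bias are both independent of $K$ (Theorem 2).
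- For history-dependent policies, we prove a global guarantee on the adaptation regret for an arbitrary task distribution (Theorem 3).
- We determine how stability fails at larger stepsizes. The worst case is exponential in $\eta H$, with matching upper and lower bounds (Theorem 4).

Section II gives the setup, related work, and algorithms. Section III contains the assumptions and convergence results. Section IV constructs the worst-case example, and Section V concludes.

## II. Problem Setup & Algorithm

We first define the multi-step objectives and the envelope. We then compare with prior work and present two algorithms.

### A. Multi-Step Meta-Reinforcement Learning

Each task $i\sim p$ is a Markov Decision Process (MDP) $(\mathcal S_i,\mathcal A_i,P_i,r_i,\mu_i)$ with finite state and action sets, rewards $r_i\ge0$, and initial distribution $\mu_i$. The kernel $P_i$ is substochastic. Its missing mass ends the episode, whose length we denote by $\zeta$.

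This covers two standard models. In a *finite-horizon* task, the time step is part of the state and any discount is absorbed in the reward. In a *discounted infinite-horizon* task, each step ends the episode with probability $1-\gamma$. We omit the index $i$ when the task is fixed.

For a policy $\pi$ and a function $g$ of state and action, let

$$
v^\pi[g](s):=\mathbb E_\pi\Big[\sum_{h<\zeta}g(s_h,a_h)\,\Big|\,s_0=s\Big],\qquad Q^\pi[g]:=g+Pv^\pi[g],\qquad A^\pi[g]:=Q^\pi[g]-v^\pi[g].
$$

We drop the bracket when $g=r$. The return is $J_i(\pi):=\mu_i^\top v^\pi$.

The meta-policy $\pi_w$ has an arbitrary smooth parameterization by $w\in\mathbb R^d$. It is adapted to a task by Natural Policy Gradient (NPG) [6], in its mirror ascent form:

$$
\pi^0=\pi_w,\qquad \pi^{k+1}(a|s)\propto\pi^k(a|s)\exp\big(\eta\,Q^{\pi^k}(s,a)\big). \tag{1}
$$

For tabular softmax policies, (1) is the Fisher-preconditioned gradient step [7]. In general, it adds the accumulated critic to the logits of $\pi_w$. The case $K=1$ is the MRL model of [8]. The final and average returns are

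$$
M_i^K(w):=J_i(\pi^K),\qquad V_i^K(w):=\frac1K\sum_{k<K}J_i(\pi^k).
$$

Let $\mathrm{KL}_i(\pi\|\pi'):=\mu_i^\top v^\pi[\log(\pi/\pi')]$, which is the KL divergence between the two trajectory laws. We use the Moreau envelope

$$
V_i(w):=\max_\pi\big[J_i(\pi)-\lambda\,\mathrm{KL}_i(\pi\|\pi_w)\big],\qquad M_i(w):=J_i(\hat\pi_i(w)). \tag{2}
$$

Here $\hat\pi_i(w)$ is the proximal point, that is, the policy that attains the maximum from every initial state. Symbols without the index $i$ denote averages over $p$. In particular, $M^K=\mathbb E_{i\sim p}[M_i^K]$ is the $K$-step MAML objective.

**Related Works:** Multi-step MAML with Euclidean gradient steps is analyzed in [3], [4]. Those results allow general smooth inner parameterizations, at the price in $K$ described above. Our inner loop is more structured, but a step-by-step Jacobian bound for (1) would still be exponential in $\eta K$. The MRL guarantees in [8], [9], [10] concern a single adaptation step or a single round of data collection. Euclidean proximal formulations [1], [11], [12], [13] are analyzed when the inner maximization problem is strongly concave. In that regime, [13] interprets first-order MAML as an inexact envelope method.

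The closest earlier results are the following.

- Müller and Cayci [14] show that the *continuous-time* NPG flow passes through the maximizers in (2). This central path property is our starting point.
- The inequality $V_i-V_i^K\le H/K$ in Theorem 1 is essentially the NPG regret bound of [7]. The averaging of critic errors by KL updates is studied in [15].
- Thoma et al. [16], following [17], give Hessian-free gradients and stochastic gradient rates for objectives of an entropy-regularized optimal policy. They mention an objective of the form $M$ as an application. Formula (3) below is a form of their hypergradient, and we do not claim it as new.
- The objective $V$ is essentially that of Distral [18]. Algorithm 2 resembles Distral and Reptile [19]. Its analysis adapts the Blahut–Arimoto potential argument [20], [21], which has a causal version in [22]. Learning an initialization through regret upper bounds is the approach of [23].

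To our knowledge, no earlier work bounds the derivatives of the *discrete, unrolled* objective $M^K$ uniformly in $K$. Such bounds do not follow from the continuous-time picture. By Lemma 2, $\|\nabla M\|$ is always $O(H)$, whereas Theorem 4 shows that $\|\nabla M^K\|$ can be exponential in $H$ at any fixed stepsize $\eta\le 1$.

### B. First-Order Algorithms

For any policy $\pi$, define

$$
\Gamma_i(\pi;w):=\mathbb E_\pi\Big[\sum_{h<\zeta}\Big(\sum_{l\le h}A^\pi(s_l,a_l)\Big)\nabla\log\pi_w(a_h|s_h)\Big]. \tag{3}
$$

The trajectory and the advantages belong to the adapted policy $\pi$, while the scores belong to the meta-policy. We will show that $\nabla M_i(w)=\Gamma_i(\hat\pi_i(w);w)$, and that this vector approximates $\nabla M_i^K(w)$.

For tabular logits, first-order MAML keeps only the terms $l=h$ in (3). This can lose almost all of a partial derivative. Let $\sigma$ be the logistic function, and consider a two-step chain that pays $1$ only if both actions are correct. Give the correct actions initial probabilities $2\sigma(-1/\lambda)$ and $1/2$. The proximal point multiplies the odds of success by $e^{1/\lambda}$, so $M_i=1/2$. The derivative of $M_i$ in the second logit is at least $1/8$, but the terms $l=h$ contribute only $\sigma(-1/\lambda)/2$.

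> **Algorithm 1: First-order multi-step MRL**
>
> **Input:** $w^0$, regularization $\lambda$, precision $\nu$, meta stepsize $\alpha$. For $t=0,\dots,T-1$:
>
> 1. Sample a task $i\sim p$.
> 2. With any solver, find $\tilde\pi$ such that $\mathbb E[J_i(\tilde\pi)-\lambda\mathrm{KL}_i(\tilde\pi\|\pi_{w^t})]\ge V_i(w^t)-\lambda\nu$.
> 3. Sample one trajectory from $\tilde\pi$, and independently an estimate $\hat Q$ of $Q^{\tilde\pi}$. Set $\hat A(s,a)=\hat Q(s,a)-\sum_{a'}\tilde\pi(a'|s)\hat Q(s,a')$.
> 4. Set $w^{t+1}=w^t+\alpha\sum_{h<\zeta}\big(\sum_{l\le h}\hat A(s_l,a_l)\big)\nabla\log\pi_{w^t}(a_h|s_h)$.

Step 4 is one weighted log-likelihood gradient. It needs $O(d)$ memory beyond the adapted policy and its critic, and it uses no intermediate inner iterate.

The second method is for *history-dependent* policies. Here all tasks have at most $H$ steps and share an action set $\mathcal A$, and each state records the whole history of the episode. Any family of finite-horizon MDPs on common finite spaces can be written this way. Let $\mathcal T$ be the finite set of complete trajectories that are possible in at least one task.

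> **Algorithm 2: Imitation of the adapted policies**
>
> **Input:** batch size $B$, and the uniform policy $\pi_0$. For $t=0,\dots,T-1$:
>
> 1. Sample $B$ tasks. In each, run $K$ steps of (1) from $\pi_t$ and sample one trajectory from the result.
> 2. Set $\hat q(\tau)=(1+n_\tau)/(B+|\mathcal T|)$, where $n_\tau$ counts the occurrences of $\tau\in\mathcal T$.
> 3. Let $\pi_{t+1}(a|s)$ be the conditional probability under $\hat q$ of action $a$ after history $s$.

## III. Convergence Result

We state the assumptions, prove five lemmas, and then derive the main results. Throughout, $c$ and $C$ denote positive absolute constants, which may change between occurrences.

**Assumption 1 (Episodes).** For every task, policy, and initial state-action pair, the expected episode length is at most $H$ and the expected total reward is at most $1$.

In the discounted model, $H=1/(1-\gamma)$. The normalization of the reward only fixes the units of $\eta$ and $\lambda$.

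**Assumption 2 (Meta-policy).** The functions $w\mapsto\log\pi_w(a|s)$ are twice continuously differentiable, with $\|\nabla\log\pi_w\|\le G$ and $\|\nabla^2\log\pi_w\|\le L$.

This is the policy assumption of [1]. The next assumption is used only for Algorithm 1.

**Assumption 3 (Critic).** Given a task and a policy $\pi$, we can draw a fresh unbiased estimate $\hat Q$ of $Q^\pi$ with values in $[0,1]$.

One rollout from each state-action pair suffices. In a finite-horizon task with returns in $[0,1]$, use the rollout's return. In a discounted task with $r\le1-\gamma$, use its last reward divided by $1-\gamma$.

We will use the norm $\|g\|_\pi:=\max_{s,a}Q^\pi[|g|](s,a)$. It satisfies $\|g\|_\pi\le H\|g\|_\infty$ and $\|r\|_\pi\le1$. Moreover, from every initial state,

$$
|A^\pi[g]|\le2\|g\|_\pi,\qquad v^\pi\big[A^\pi[g]^2\big]\le\mathbb E_\pi\Big(\sum_hg_h\Big)^2\le2\|g\|_\pi\,v^\pi[|g|]\le2\|g\|_\pi^2, \tag{4}
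$$

where $g_h=g(s_h,a_h)$. To see this, note that $A^\pi[g](s_h,a_h)$ is the increment of the Doob martingale of $\sum_hg_h$ when $a_h$ is revealed, and that these increments are orthogonal. Then use $(\sum_hg_h)^2\le2\sum_h|g_h|\sum_{l\ge h}|g_l|$. By (4) and Cauchy–Schwarz,

$$
\big\|A^\pi[g]A^\pi[g']\big\|_\pi\le6\|g\|_\pi\|g'\|_\pi. \tag{5}
$$

We also have $\mathbb E\zeta^m\le m!\,H^m$, because $\zeta^m\le m!\sum_{h_1\le\dots\le h_m<\zeta}1$. Finally, we recall the performance difference identity [24]:

$$
v^{\pi'}[g]-v^\pi[g]=v^{\pi'}\big[A^\pi[g]\big]. \tag{6}
$$

**Lemma 1 (Soft values).** *Let Assumption 1 hold. For every $f:\mathcal S\times\mathcal A\to\mathbb R$, there is a unique $u_f:\mathcal S\to\mathbb R$ such that $\rho_f:=\exp(f+Pu_f-u_f)$ is a policy. The map $f\mapsto u_f$ is smooth, and every policy $\pi$ satisfies*

$$
u_f=v^\pi[f-\log\pi]+v^\pi[\log(\pi/\rho_f)]. \tag{7}
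$$

*With all values, advantages, and norms taken under $\rho_f$,*

$$
\mathrm Du_f[g_1]=v[g_1],\qquad \mathrm D^2u_f[g_1,g_2]=v\big[A[g_1]A[g_2]\big],
$$

$$
|\mathrm D^2u_f[g_1,g_2]|\le2\|g_1\|\|g_2\|,\qquad|\mathrm D^3u_f[g_1,g_2,g_3]|\le44\|g_1\|\|g_2\|\|g_3\|. \tag{8}
$$

The first part is standard for entropy-regularized MDPs. What we need from (8) is that the bounds do not depend on the size of $f$.

**Proof of Lemma 1.** The condition on $u_f$ is the fixed point equation $u=\log\sum_a\exp(f+Pu)$. Let $\omega(s)$ be the largest expected episode length from $s$. Then $P\omega\le\omega-1\le(1-1/H)\omega$, so the map is a contraction in the $\omega$-weighted maximum norm. Smoothness follows from the implicit function theorem. Identity (7) follows by summing $f-\log\rho_f=u_f-Pu_f$ along a trajectory.

Let a dot denote differentiation along a curve of functions $f$. Differentiating the fixed point equation gives $\dot u_f=v[\dot f]$. Hence the derivative of $\log\rho_f$ is $z:=A[\dot f]$. For fixed $g$, identity (6) then gives

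$$
(v[g])^{\boldsymbol\cdot}=v\big[zA[g]\big],\qquad(A[g])^{\boldsymbol\cdot}=A\big[zA[g]\big]-zA[g]. \tag{9}
$$

The formula for $\mathrm D^2u_f$ follows, and (4) bounds it. Writing $A_j=A[g_j]$ and differentiating again,

$$
\mathrm D^3u_f[g_1,g_2,g_3]=v\big[A_1A[A_2A_3]+A_2A[A_1A_3]+A_3A[A_1A_2]-2A_1A_2A_3\big].
$$

By (4) and (5), the four terms are at most $12$, $12$, $12$, and $8$ times $\|g_1\|\|g_2\|\|g_3\|$. ∎

**Lemma 2 (Properties of $V_i$ and $M_i$).** *Let Assumptions 1 and 2 hold, let $\lambda>0$, and set $f=\log\pi_w+r/\lambda$. Then $V_i=\lambda\mu^\top u_f$ and $\hat\pi_i=\rho_f$. Every policy $\pi$ falls short of the maximum in (2) by exactly $\lambda\mathrm{KL}_i(\pi\|\hat\pi_i)$. Moreover,*

$$
\nabla M_i=\Gamma_i(\hat\pi_i;w),\qquad\|\nabla M_i\|\le2HG,\qquad\|\nabla^2M_i\|\le\Lambda:=44H^2G^2+2HL,
$$

$$
\|\Gamma_i(\pi;w)-\nabla M_i(w)\|^2\le432\,H^5G^2\,\mathrm{KL}_i(\pi\|\hat\pi_i). \tag{10}
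$$

**Proof of Lemma 2.** The claims about (2) restate (7). Fix a unit direction in $\mathbb R^d$, and let $\psi$ be the derivative of $\log\pi_w$ in that direction. Since advantages have conditional mean zero, the corresponding component of $\Gamma_i(\pi;w)$ equals

$$
\mu^\top v^\pi\big[A^\pi A^\pi[\psi]\big]=\mu^\top v^\pi[\Xi^\pi],\qquad\Xi^\pi(s):=\operatorname{Cov}_{a\sim\pi(\cdot|s)}\big(Q^\pi,Q^\pi[\psi]\big).
$$

As $M_i=\mu^\top\mathrm Du_f[r]$, Lemma 1 gives the formula for $\nabla M_i$ and both derivative bounds.

For (10), write $\hat\pi=\hat\pi_i$ and $\delta(s)=\|\pi(\cdot|s)-\hat\pi(\cdot|s)\|_1$. By (6),

$$
|v^\pi[g]-v^{\hat\pi}[g]|\le\|g\|_{\hat\pi}\,v^\pi[\delta]. \tag{11}
$$

In $\Xi^\pi(s)$, replace the two $Q$-functions by those of $\hat\pi$. By (11), this changes it by at most $3HG\sum_a\pi(a|s)(Pv^\pi[\delta])(s,a)$. Replacing the action distribution changes it by at most a further $3HG\delta(s)$. Thus $|\Xi^\pi-\Xi^{\hat\pi}|\le3HG\,v^\pi[\delta]$.

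By (4), $\|\Xi^{\hat\pi}\|_{\hat\pi}\le3HG$. Applying (11) with $g=\Xi^{\hat\pi}$, we obtain

$$
\big|\mu^\top v^\pi[\Xi^\pi]-\mu^\top v^{\hat\pi}[\Xi^{\hat\pi}]\big|\le3HG\,\mu^\top\big(v^\pi[v^\pi[\delta]]+v^\pi[\delta]\big)\le6HG\,\mathbb E_\pi\sum_{h<\zeta}(h+1)\delta(s_h).
$$

By the Cauchy–Schwarz and Pinsker inequalities, the last expectation is at most $(6H^3\cdot2\,\mathrm{KL}_i(\pi\|\hat\pi))^{1/2}$. ∎

We now turn to the discrete iterates. Write $v^k,Q^k,A^k$ for the value, action value, and advantage of $\pi^k$.

**Lemma 3 (Iterates are proximal points).** *Let Assumption 1 hold, and run (1) with $Q^k+e_k$ in place of $Q^k$. Define*

$$
\bar e_k:=e_k-\sum_a\pi^ke_k,\qquad\kappa_k:=\log\sum_a\pi^k\exp\big(\eta(A^k+\bar e_k)\big),\qquad\chi_K:=\sum_{k<K}\kappa_k.
$$

*Then $\pi^K=\rho_{f_K}$ and $u_{f_K}=\eta\sum_{k<K}v^k$, where*

$$
f_K:=\log\pi^0+\eta Kr+\eta\sum_{k<K}\bar e_k-\chi_K.
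$$

**Proof of Lemma 3.** Each step satisfies

$$
\log\pi^{k+1}=\log\pi^k+\eta(r+Pv^k-v^k+\bar e_k)-\kappa_k.
$$

Summing gives $\log\pi^K=f_K+PU-U$ with $U=\eta\sum_{k<K}v^k$. The uniqueness in Lemma 1 completes the proof. ∎

Unless stated otherwise, we take $e_k=0$. The *defect* $\chi_K$ is then the only difference between $K$ steps of NPG and the proximal point with $\lambda=1/(\eta K)$. We control it through the *energy* $\mathcal E_k:=v^{\pi^k}[(A^k)^2]$.

**Lemma 4 (Finite total energy).** *Let Assumption 1 hold. For every $\eta>0$, the values $v^k$ are nondecreasing in $k$, and $0\le\chi_K\le\eta$. If $\eta\le1$, then at every state*

$$
\eta\sum_{k=0}^\infty\mathcal E_k(s)\le14. \tag{12}
$$

**Proof of Lemma 4.** Let $\Delta_k=v^{k+1}-v^k$ and $b_k=\sum_a\pi^{k+1}A^k$. Jensen's inequality gives $\kappa_k\ge0$. Also, $\eta b_k-\kappa_k$ is the KL divergence of $\pi^{k+1}(\cdot|s)$ from $\pi^k(\cdot|s)$, so $\eta b_k\ge\kappa_k$. By (6),

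$$
\Delta_k=v^{\pi^{k+1}}[b_k]\ge b_k\ge\kappa_k/\eta\ge0.
$$

Since $\sum_k\Delta_k\le1$, the first two claims follow.

Fix a state and let $\pi_x\propto\pi^ke^{xQ^k}$ for $0\le x\le\eta$. Since $0\le Q^k\le1$, we have $\pi^{k+1}\le e^{\eta-x}\pi_x$. Therefore

$$
b_k=\int_0^\eta\operatorname{Var}_{\pi_x}(Q^k)\,dx\ge(1-e^{-\eta})\operatorname{Var}_{\pi^{k+1}}(Q^k)\ge\frac\eta2\operatorname{Var}_{\pi^{k+1}}(Q^k).
$$

Next, $Q^{k+1}=Q^k+P\Delta_k$. Because $b_k$ does not depend on the action, centering $P\Delta_k$ under $\pi^{k+1}$ gives $A^{\pi^{k+1}}[b_k]$. Using (4) and $\|b_k\|_{\pi^{k+1}}\le2$,

$$
\mathcal E_{k+1}\le2v^{\pi^{k+1}}\big[\operatorname{Var}_{\pi^{k+1}}(Q^k)\big]+2v^{\pi^{k+1}}\big[A^{\pi^{k+1}}[b_k]^2\big]\le\Big(\frac4\eta+8\Big)\Delta_k.
$$

Summing over $k$ and using $\mathcal E_0\le2$ proves (12). ∎

The next lemma is the core of the analysis. Fix a unit direction in $\mathbb R^d$, and let dots denote derivatives in $w$ along it. Set

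$$
Y:=\max_{k\le K}\|\dot f_k\|_{\pi^k},\qquad Y_2:=\max_{k\le K}\|\ddot f_k\|_{\pi^k}.
$$

**Lemma 5 (Derivatives of the defect).** *Let Assumptions 1 and 2 hold and $\eta\le1$. For all $k\le K$,*

$$
\|\dot\chi_k\|_\infty\le112\,\eta Y,\qquad\|\ddot\chi_k\|_\infty\le C\eta\,(Y^2+Y_2). \tag{13}
$$

*Consequently, if $\eta\le c/H$, then $Y\le2HG$ and $Y_2\le2HL+4H^2G^2$.*

**Proof of Lemma 5.** Fix a step $k$ and omit its index. Let $\|\cdot\|_s$ be the norm of $L^2(\pi(\cdot|s))$. The Bellman equation for the energy is

$$
\mathcal E(s)=\|A\|_s^2+\sum_a\pi(a|s)(P\mathcal E)(s,a).
$$

It shows that $\|A\|_s\le\sqrt{\mathcal E(s)}$. With Jensen's inequality, it also shows that for any function $\varphi$ of the state,

$$
|\varphi|\le\beta\sqrt{\mathcal E}\ \text{ at all states}\quad\Longrightarrow\quad\|P\varphi-\varphi\|_s\le2\beta\sqrt{\mathcal E(s)}. \tag{14}
$$

*First derivative.* By Lemma 3, $\pi=\rho_f$ for every $w$. Thus the derivative of $\log\pi$ is $z=A[\dot f]$, and (4) gives $|z|\le2Y$ and $v[z^2]\le2Y^2$. By (9) and Cauchy–Schwarz,

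$$
|\dot v|=|v[zA]|\le\sqrt2\,Y\sqrt{\mathcal E}.
$$

Since $\dot A=P\dot v-\dot v$, (14) yields $\|\dot A\|_s\le2\sqrt2\,Y\sqrt{\mathcal E(s)}$.

Let $\phi(x)=e^x-1-x$. On $[-1,1]$ we have $0\le\phi\le x^2$, $|\phi'|\le2|x|$, and $\phi''\le3$. Because $\sum_a\pi A=0$, we can write $\kappa=\log(1+\Theta)$ with $\Theta=\sum_a\pi\,\phi(\eta A)\ge0$. Hence

$$
|\dot\kappa|\le\Big|\sum_a\pi\big[z\phi(\eta A)+\eta\phi'(\eta A)\dot A\big]\Big|\le(2+4\sqrt2)\,\eta^2Y\mathcal E\le8\eta^2Y\mathcal E.
$$

Summing over the steps and applying (12) proves the first bound in (13).

*Second derivative.* Put $Z=Y^2+Y_2$. By (9), $\dot z=A[\ddot f+z^2]-z^2$. Since $\|z^2\|_\pi\le6Y^2$ by (5), we get $|\dot z|\le CZ$. Using (9) again,

$$
\ddot v=2v\big[zA[zA]\big]+v\big[A\cdot A[\ddot f+z^2]\big]-2v[z^2A].
$$

By Cauchy–Schwarz and (4), the last two terms are at most $CZ\sqrt{\mathcal E}$ in absolute value.

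For the first term, let $z_h,A_h$ be the values along a trajectory, and consider the martingale $m_h=\sum_{l\le h}z_l$. Then

$$
\big|v\big[zA[zA]\big]\big|=\Big|\mathbb E\sum_hm_hz_hA_h\Big|\le\sqrt{\mathcal E}\,\Big(\mathbb E\Big[\max_hm_h^2\sum_hz_h^2\Big]\Big)^{1/2}.
$$

Burkholder's inequality [25] states that $\mathbb E\max_hm_h^4\le C\,\mathbb E(\sum_hz_h^2)^2$. By (4), $\mathbb E(\sum_hz_h^2)^2\le72Y^4$. Another application of Cauchy–Schwarz therefore bounds the first term by $CY^2\sqrt{\mathcal E}$. Thus $|\ddot v|\le CZ\sqrt{\mathcal E}$, and (14) gives $\|\ddot A\|_s\le CZ\sqrt{\mathcal E(s)}$.

With $\phi$ and its derivatives evaluated at $\eta A$,

$$
\ddot\Theta=\sum_a\pi\big[(z^2+\dot z)\phi+2\eta z\phi'\dot A+\eta^2\phi''\dot A^2+\eta\phi'\ddot A\big].
$$

The preceding bounds give $|\ddot\Theta|\le C\eta^2Z\mathcal E$. Since $\ddot\kappa=\ddot\Theta/(1+\Theta)-\dot\kappa^2$ and $\mathcal E\le2$, we also have $|\ddot\kappa|\le C\eta^2Z\mathcal E$. Summing with (12) proves the second bound in (13).

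*Conclusion.* From $f_k=\log\pi_w+\eta kr-\chi_k$ we get

$$
Y\le HG+112\,\eta HY,\qquad Y_2\le HL+C\eta H(Y^2+Y_2).
$$

Both $Y$ and $Y_2$ are finite. When $\eta H$ is a small enough absolute constant, rearranging gives the claim. ∎

We can now state the main result.

**Theorem 1 (Equivalence, uniformly in $K$).** *Let Assumptions 1 and 2 hold. Let $K\ge1$ be arbitrary and set $\lambda=1/(\eta K)$. The following hold for every task and every $w$, and hence also for the task averages.*

*(a) For every $\eta>0$,*

$$
0\le V_i-V_i^K\le H/K,\qquad|M_i-M_i^K|\le2\eta H.
$$

*(b) If $\eta\le c/H$, then*

$$
\|\nabla M_i^K\|\le4HG,\qquad\|\nabla^2M_i^K\|\le C(H^2G^2+HL).
$$

*(c) If $\eta\le c/H$, then for both $\pi=\hat\pi_i(w)$ and $\pi=\pi^K$,*

$$
\|\nabla M_i^K-\Gamma_i(\pi;w)\|\le C\eta H^2G.
$$

*Moreover, $\|\nabla V_i^K-\nabla V_i\|\le CH^2G/K$.*

Part (a) identifies the envelope with the average height of the learning curve. Part (b) says that any number of adaptation steps increases the bounds available for $K=0$ by only an absolute factor. In particular, gradient ascent with exact meta-gradients reaches $\|\nabla M^K\|^2\le\varepsilon$ in $O((H^2G^2+HL)/\varepsilon)$ iterations, for every $K$. Part (c) replaces the product of $K$ Jacobians by an expression that uses only the last iterate. None of the bounds involves the number of states, an action gap, or a coverage coefficient.

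**Proof of Theorem 1.** Let $f=\log\pi_w+r/\lambda$, so that $f_K=f-\chi_K$. By Lemmas 2 and 3,

$$
V_i=\lambda\mu^\top u_f,\quad V_i^K=\lambda\mu^\top u_{f_K},\quad M_i=\mu^\top\mathrm Du_f[r],\quad M_i^K=\mu^\top\mathrm Du_{f_K}[r].
$$

By Lemma 4, $\chi_K\ge0$ and $\|\chi_K\|_\pi\le\eta H$ for every policy $\pi$. Integrating the derivatives in Lemma 1 along the segment from $f_K$ to $f$ proves (a).

By the chain rule,

$$
\dot M_i^K=\mu^\top\mathrm D^2u_{f_K}[r,\dot f_K],\qquad\ddot M_i^K=\mu^\top\big(\mathrm D^3u_{f_K}[r,\dot f_K,\dot f_K]+\mathrm D^2u_{f_K}[r,\ddot f_K]\big).
$$

By (8), these are at most $2Y$ and $44Y^2+2Y_2$ in absolute value. Lemma 5 now gives (b).

For (c), write $\dot f_K=\psi-\dot\chi_K$ with $\psi=\dot f$. Lemma 5 gives $\|\dot\chi_K\|_\pi\le224\,\eta H^2G$. The component of $\Gamma_i(\pi^K;w)$ in our direction is $\mu^\top\mathrm D^2u_{f_K}[r,\psi]$, which therefore differs from $\dot M_i^K$ by at most $448\,\eta H^2G$. Replacing $f_K$ by $f$ gives the component of $\Gamma_i(\hat\pi_i;w)$, and by (8) this costs at most $44\,\eta H^2G$. In the same way,

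$$
|\dot V_i^K-\dot V_i|\le\lambda\big|\mu^\top\mathrm Du_{f_K}[\dot\chi_K]\big|+\lambda\big|\mu^\top(\mathrm Du_{f_K}-\mathrm Du_f)[\psi]\big|\le\frac{226H^2G}{K}.\qquad∎
$$

**Theorem 2 (Convergence of Algorithm 1).** *Let Assumptions 1–3 hold, let $\lambda>0$ be arbitrary, and set $\alpha=(12\Lambda G^2H^4T)^{-1/2}$. Then*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla M(w^t)\|^2\le\epsilon_T:=14\,GH^2\sqrt{\Lambda/T}+432\,G^2H^5\nu.
$$

*For every $\eta\le c/H$ and every $K$ with $\eta K=1/\lambda$, the same iterates satisfy*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla M^K(w^t)\|^2\le2\epsilon_T+C\eta^2H^4G^2. \tag{15}
$$

*For $\nu\le1$, Step 2 can be implemented by $N$ steps of (1) with stepsize $1/(\lambda N)$ and one critic sample per step, where*

$$
N=\big\lceil4H^2\log(6|\mathcal S_i||\mathcal A_i|)/(\lambda^2\nu)\big\rceil.
$$

To bring the left side of (15) below $\varepsilon$, it suffices to take $T=O(1/\varepsilon^2)$, $\nu=O(\varepsilon)$, and $\eta=O(\sqrt\varepsilon)$. The hidden constants are polynomial in $H,G,L$ and independent of $K$. This is the iteration complexity of [1], now for the multi-step objective itself and with no lower bound on $\lambda$. Longer adaptation increases only the work per task, which is quadratic in $\eta K$.

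**Proof of Theorem 2.** Let $g^t$ be the direction in Step 4, and let $\bar g^t$ be its mean given $w^t$. Given the task and $\tilde\pi$, the critic is independent of the trajectory, so $g^t$ has mean $\Gamma_i(\tilde\pi;w^t)$. By Lemma 2, Step 2 ensures $\mathbb E\,\mathrm{KL}_i(\tilde\pi\|\hat\pi_i)\le\nu$. Hence (10) gives

$$
\|\bar g^t-\nabla M(w^t)\|^2\le432\,G^2H^5\nu.
$$

Also $\|g^t\|\le G\zeta^2$, so $\mathbb E\|g^t\|^2\le24G^2H^4$. Since $M$ is $\Lambda$-smooth,

$$
\mathbb E[M(w^{t+1})\mid w^t]\ge M(w^t)+\frac\alpha2\|\nabla M(w^t)\|^2-\frac\alpha2\|\bar g^t-\nabla M(w^t)\|^2-12\Lambda\alpha^2G^2H^4.
$$

Summing over $t$ and using $0\le M\le1$ proves the first bound. Theorem 1(c) then gives (15).

For the inner solver, let $\beta=1/(\lambda N)$, $\theta=N\beta^2\le1$, and $n=|\mathcal S_i||\mathcal A_i|$. By Lemma 3, its output is $\rho_{f+\xi}$ with $\xi=\beta\sum_{k<N}\bar e_k-\chi_N$. Hoeffding's lemma gives $0\le\chi_N\le\theta/8$.

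Each $\bar e_k(s,a)$ is a martingale difference whose conditional range has length at most $2$. Azuma's inequality and a union bound give

$$
\Pr\Big(\Big\|\beta\sum_{k<N}\bar e_k\Big\|_\infty>x\Big)\le2n\,e^{-x^2/(2\theta)}.
$$

Integrating this tail,

$$
\mathbb E\|\xi\|_\infty^2\le4\theta(1+\log2n)+\theta^2/32\le4\theta\log6n.
$$

Finally, (7), (8), and Taylor's theorem give

$$
\mathrm{KL}_i(\rho_{f+\xi}\|\rho_f)=\mu^\top\big(u_f-u_{f+\xi}+\mathrm Du_{f+\xi}[\xi]\big)\le H^2\|\xi\|_\infty^2.
$$

By the choice of $N$, its expectation is at most $\nu$. ∎

The representation of the iterates also gives a global result. For a positive initial policy $\pi$, define the adaptation regret

$$
\mathrm{Reg}(\pi):=\mathbb E_{i\sim p}\sum_{k<K}\big(\max_{\pi'}J_i(\pi')-J_i(\pi^k)\big),\qquad\pi^0=\pi.
$$

In what follows, we also regard $V_i$, $V_i^K$, and $M_i^K$ as functions of the initial policy.

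**Theorem 3 (Global guarantee for Algorithm 2).** *In the history-dependent setting, let Assumption 1 hold. For every task distribution, every $\eta>0$, and every $K$,*

$$
\frac1T\sum_{t<T}\mathbb E\,\mathrm{Reg}(\pi_t)\le\inf_\pi\mathrm{Reg}(\pi)+\mathcal R,\qquad\mathcal R:=H+\frac1\eta\Big(\frac{H\log|\mathcal A|}T+\frac{|\mathcal T|}B\Big).
$$

For comparison, take a task that rewards exactly one of the $|\mathcal A|^H$ action sequences. By Theorem 1(a), the regret of the uniform policy is at least $(1-o(1))H\log|\mathcal A|/\eta$ as $K\to\infty$. The residual term $H$ is thus of lower order for small $\eta$.

The theorem also controls final returns. Since returns are nondecreasing along (1), for every $K'\le K$ it implies

$$
\frac1T\sum_{t<T}\mathbb E\,M^K(\pi_t)\ge\sup_\pi M^{K'}(\pi)-\frac{K'+\mathcal R}{K}.
$$

**Proof of Theorem 3.** Set $\lambda=1/(\eta K)$ and fix a positive comparator $\pi^\star$. Let $\pi_i^\star$ be its proximal point in task $i$, with trajectory law $q_i^\star$. Put $q^\star=\mathbb E_iq_i^\star$ and

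$$
\Phi(\pi):=-\mathbb E_{q^\star}\sum_h\log\pi(a_h|s_h)\ge0.
$$

Condition on $\pi_t$. Let $q_i$ be the trajectory law in task $i$ after $K$ steps from $\pi_t$, and let $q=\mathbb E_iq_i$. Theorem 1(a) gives

$$
\eta K\,V_i^K(\pi^\star)\le\mathbb E_{q_i^\star}\sum_h\big[r_i/\lambda+\log\pi^\star-\log\pi_i^\star\big].
$$

Lemma 3 and identity (7), applied with the policy $\pi_i^\star$, give

$$
\eta K\,V_i^K(\pi_t)=\mathbb E_{q_i^\star}\sum_h\big[r_i/\lambda+\log\pi_t-\chi_K-\log\pi_i^\star\big]+\mathrm{KL}(q_i^\star\|q_i).
$$

Subtract and average over tasks. Using $\chi_K\le\eta$ and the joint convexity of KL,

$$
\eta\big(\mathrm{Reg}(\pi_t)-\mathrm{Reg}(\pi^\star)\big)\le\Phi(\pi_t)-\Phi(\pi^\star)+\eta H-\mathrm{KL}(q^\star\|q). \tag{16}
$$

The count $n_\tau$ is binomial with parameters $B$ and $q(\tau)$, so $\mathbb E[q(\tau)/(1+n_\tau)]\le1/(B+1)$. By Jensen's inequality, $\mathbb E\log(q(\tau)/\hat q(\tau))\le|\mathcal T|/B$ for each $\tau$ in the support of $q$. Hence

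$$
\mathrm{KL}(q^\star\|q)\ge\mathbb E\,\mathrm{KL}(q^\star\|\hat q)-|\mathcal T|/B.
$$

Expand $\mathrm{KL}(q^\star\|\hat q)$ by the chain rule. Discard the nonnegative terms for the initial state, the transitions, and termination. Since $s_h$ is the full history, what remains is

$$
\mathrm{KL}(q^\star\|\hat q)\ge\mathbb E_{q^\star}\sum_h\log\frac{q^\star(a_h|s_h)}{\pi_{t+1}(a_h|s_h)}\ge\Phi(\pi_{t+1})-\Phi(\pi^\star),
$$

where the last step is Gibbs' inequality at each history.

The right side of (16) is therefore at most $\Phi(\pi_t)-\mathbb E\,\Phi(\pi_{t+1})+\eta H+|\mathcal T|/B$. Sum over $t$ and use $\Phi(\pi_0)\le H\log|\mathcal A|$. ∎

## IV. Worst-Case Example

We now show that the stepsize condition in Theorem 1 reflects a real instability of the discrete iteration.

**Theorem 4 (Growth of the meta-gradient).**

*(a) Consider finite-horizon tasks with at most $H$ steps, under Assumptions 1 and 2. If $\eta\le1/224$, then $\|\nabla M_i^K\|\le2HG\,e^{224\eta H}$ for every $K$.*

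*(b) For every $\eta\in(0,1]$ and $H\ge3$, there are a deterministic two-action task with at most $H$ steps and a one-parameter meta-policy that satisfy Assumptions 1 and 2 with $G=L=1$, such that $|\nabla M^K(w)|\ge c\,e^{c\eta H}$ for some $K$ and $w$.*

Thus, among stepsizes $\eta\le1/224$, a bound that is uniform in $K$ and polynomial in $H$ holds exactly when $\eta=O(\log H/H)$.

**Proof of Theorem 4.** *(a)* The states with time index at least $h$ form an MDP on which (1) runs autonomously. Let $Y_h$ be the quantity $Y$ for this MDP. By (13),

$$
Y_h\le G+112\,\eta Y_h+Y_{h+1},\qquad Y_H=0.
$$

Hence $Y_h\le e^{224\eta}(G+Y_{h+1})$, and $Y_0\le HG\,e^{224\eta H}$. As in Theorem 1, $|\dot M_i^K|\le2Y_0$.

*(b)* We build a chain backward from a final state that pays $1$. Every other state $s$ has two actions. *Stop* pays $R_s\in\{0,\frac12\}$ and ends the episode. *Go* pays nothing and moves to the next state $s'$. Adding states at the front does not affect the iterates at existing states. Define

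$$
U_k(s):=\eta\sum_{j<k}v^j(s),\qquad X(s):=-\eta\sum_{k\ge0}\big(1-v^k(s)\big).
$$

The quantity $X(s)$ will always be finite, so $v^k(s)\to1$ and $U_k(s)-\eta k\downarrow X(s)$. The log-odds of *go* at $s$ after $k$ steps are $x_k=x_0+U_k(s')-\eta kR_s$. Since $v^k(s)=v^k(s')-\sigma(-x_k)(v^k(s')-R_s)$,

$$
X(s)=X(s')-\sum_{k\ge0}\sigma(-x_k)(x_{k+1}-x_k). \tag{17}
$$

We will construct a block of two states that amplifies differences in $X$.

*Step 1: the block.* Let $s'$ be the current front state. Fix $a\in\mathbb R$ and an integer $n$, and put $x=a+X(s')$. Add a *gate* state with $R=0$ and initial log-odds $a-\eta n$. In front of it, add a *test* state with $R=\frac12$ and initial log-odds $3+\eta n/2$. We let $n\to\infty$.

At step $n+j$, the log-odds at the gate lie in $[x+\eta j,\,a+\eta j]$ and tend to $x+\eta j$. Let $W(x):=\eta\sum_{l\ge1}\sigma(x-\eta l)$. Dominated convergence, together with $\sum_{k\ge n}(1-v^k(s'))\to0$, gives

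$$
U_{n+j}(\text{gate})\to W(x+\eta j),\qquad X(\text{gate})+\eta n\to g(x):=W(x)-\eta\sum_{j\ge0}\sigma(-x-\eta j).
$$

Note that $g(x+\eta)=g(x)+\eta$.

The log-odds at the test state at step $n+j$ then tend to

$$
y_j(x):=3+W(x+\eta j)-\eta j/2.
$$

Since $U_{n+j}(\text{gate})\ge\max\{0,\ \eta j+X(\text{gate})+\eta n\}$, these log-odds are at least $\eta|j|/2$ minus a constant independent of $n$. Their increments are at most $\eta/2$ in absolute value. Dominated convergence in (17) gives

$$
X(\text{test})+\eta n\to F(x):=g(x)-I(x),\qquad I(x):=\sum_{j\in\mathbb Z}\sigma(-y_j)\,\Delta y_j,
$$

where $\Delta y_j=y_{j+1}-y_j$. All the series converge locally uniformly in $x$, so $F$ is continuous.

*Step 2: the block amplifies.* We have $(\log\sigma)'(y)=\sigma(-y)$, and $\log\sigma(y_j)\to0$ as $j\to\pm\infty$. Summing Taylor's formula for $\log\sigma$ therefore gives

$$
I(x)=\sum_j(\Delta y_j)^2\int_0^1(1-u)\,\sigma'(y_j+u\Delta y_j)\,du. \tag{18}
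$$

From $\log(1+e^{x-\eta})\le W(x)\le\log(1+e^x)$ we get $2\le y_j(0)\le4+\eta|j|/2$. Also $\Delta y_j(0)=\eta(\sigma(\eta j)-\frac12)$. At least $1/\eta$ indices satisfy $1\le\eta j\le3$. For these, $\Delta y_j(0)\ge\eta/5$ and $y_j(0),y_{j+1}(0)\le6$. Hence $I(0)\ge\eta\,\sigma'(6)/50$.

Next, $y_j(\eta)=y_{j+1}(0)+\eta/2$, and $(\log\sigma')'(y)=-\tanh(y/2)\le-3/4$ for $y\ge2$. By (18), $I(\eta)\le e^{-3\eta/8}I(0)$. Consequently, for an absolute constant $c_1>0$,

$$
F(\eta)-F(0)=\eta+I(0)-I(\eta)\ge(1+3c_1\eta)\,\eta.
$$

Split the interval $[0,\delta\lfloor\eta/\delta\rfloor]$ into pieces of length $\delta$. By continuity, the average slope of $F$ over this interval tends to $(F(\eta)-F(0))/\eta$ as $\delta\to0$. So there is $\delta_\star\in(0,1]$, depending only on $\eta$, such that for each $\delta\in(0,\delta_\star]$ some $x$ satisfies

$$
F(x+\delta)-F(x)\ge(1+2c_1\eta)\,\delta. \tag{19}
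$$

*Step 3: composition.* Directly before the final state, place a state with $R=0$ and initial log-odds $w$. No other state depends on $w$, so Assumption 2 holds with $G=L=1$.

Let $X_w$ denote $X$ at the current front of the chain. Initially $X_w=-\eta\sum_{k\ge0}\sigma(-w-\eta k)$. For $w\in[0,1]$, its derivative in $w$ is at least $\sigma(-w)\ge1/4$. Set

$$
m=\lfloor(H-3)/2\rfloor,\qquad\bar w=\delta_\star(1+c_1\eta)^{-m}.
$$

The gap $\delta=X_{\bar w}-X_0$ is then at least $\bar w/4$.

As long as $\delta\le\delta_\star$ and fewer than $m$ blocks have been used, add a block. Choose $a$ so that $x=a+X_0$ satisfies (19). Then choose $n$ so large that the gap grows by a factor of at least $1+c_1\eta$. When this process ends, $\delta\ge\delta_\star/4$.

Finally, add the initial state, with $R=0$ and initial log-odds $-\eta K-X_0$. The chain has at most $2m+3\le H$ states. As $K\to\infty$, we have $M^K(w)\to\sigma(X_w-X_0)$. Since $\sigma(\delta_\star/4)-\frac12\ge\delta_\star/20$, a large enough $K$ gives

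$$
M^K(\bar w)-M^K(0)\ge\delta_\star/25.
$$

By the mean value theorem, $|\nabla M^K(w)|\ge(1+c_1\eta)^m/25\ge c\,e^{c\eta H}$ for some $w\in[0,\bar w]$. ∎

## V. Conclusions

We showed that the KL Moreau envelope describes natural policy gradient adaptation of any length, in value and in gradient. The multi-step MRL objective is therefore smooth uniformly in the number of steps, and it can be optimized without Hessians up to a bias of the order of one inner stepsize. Its worst-case sensitivity is governed by $\eta H$ rather than $\eta K$. Theorems 1 and 2 also cover discounted infinite horizons, a case left open in [1].

The results have three limits. First, Theorem 1 concerns the exact update (1), and makes no claim about Euclidean gradient steps or updates confined to a nonlinear policy class. Second, our sample-based inner solver needs rollouts from arbitrary state-action pairs. Third, Theorem 3 needs batches that scale with the number of trajectories, which can be exponential in $H$. Extending the derivative bounds to approximate updates, and the global guarantee to compact policy classes, remains open.
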